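# Rate-Optimal Designs for Optogenetics: Minimax Bounds for Dose–Response Excursion Effects with Bounded Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential excursion effects describe how an outcome responds to the last $\Gamma$ treatment decisions, with earlier treatments left as the experiment assigned them. Loewinger, Levis and Pereira (2024) use them to estimate dose–response curves in optogenetics, and recommend a fixed randomization probability. We ask how much any other design or estimator could gain. We consider bounded outcomes on $n$ subjects and $T\ge2\Gamma$ timepoints, with unrestricted dependence on history. With no restriction on availability, we 1) show that prespecified probabilities force a worst-case mean squared error of order at least $\min\{1,2^\Gamma/(nT)\}$ at some dose, 2) construct a design under which the usual inverse probability-weighted estimator attains $\min\{1,\Gamma^2/(nT)\}$ at every dose, and 3) prove that no design and estimator, however adaptive, attain a better rate. These rates are for the curve of the subjects studied; the optimal rate for the population curve has an additional term $1/n$. We then 4) determine the minimax rate, up to universal constants, for every interval of doses and every bound on the number of available timepoints in a window. Finally, for the population curve in open-loop experiments, we show that $\Gamma^2$ falls to $\Gamma^{3/2}$ if treatments before the window have no effect.

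*Keywords:* excursion effects, marginal structural models, minimax lower bounds, micro-randomized trials, experimental design, optogenetics

## 1 Introduction

An optogenetics experiment may follow a few dozen animals through thousands of timepoints. At each timepoint a laser is applied or withheld at random. In a closed-loop experiment, it can be applied only when the animal is *available*, for instance while it performs a target movement. A natural question is whether repeated stimulation accumulates. Loewinger, Levis and Pereira (2024), henceforth LLP, formalize this with a dose–response curve. Its value at $r$ is the mean outcome had $r$ of the last $\Gamma$ timepoints carried a treatment opportunity, averaged over the placements of those opportunities.

LLP estimate the curve by inverse probability weighting (IPW) and prove asymptotic normality for fixed $\Gamma$ and $T$. They recommend a treatment probability fixed at one half, and report that windows of two to five timepoints worked well. Slow processes such as learning call for longer windows. A fair coin, however, produces $\Gamma$ successive stimulations with probability $2^{-\Gamma}$. It is not clear how much of this difficulty belongs to the estimator, how much to the design, and how much to the estimand.

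We separate the three. For bounded outcomes, we (1) show that no estimator avoids an exponential cost under prespecified probabilities, (2) propose a design that redraws its treatment probability at random times, under which LLP's estimator pays only a polynomial cost, (3) prove a matching lower bound over all adaptive designs and estimators, for every interval of doses and every bound on availability, and (4) determine, for open-loop experiments, how much of the remaining cost is due to treatments before the window.

Section 2 gives notation and related work, and Section 3 defines the estimands and the design. Section 4 states the minimax results. Section 5 draws consequences for practice, and Section 6 discusses limitations. All proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Notation and Designs

**Notation.** At timepoint $t\in[T]=\{1,\dots,T\}$ we observe covariates $X_t$, a binary treatment $A_t$ and an outcome $Y_t$, in that order. The covariates include an availability indicator $I_t$, and $A_t\le I_t$. Overbars denote histories, and $H_t=(\overline X_t,\overline A_{t-1},\overline Y_{t-1})$. We suppress the subject index $i\in[n]$ where possible.

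*Window* $t$ is the set $\{t-\Gamma+1,\dots,t\}$. Throughout, $\Gamma\ge2$ and $T\ge2\Gamma$, so there are $N=T-\Gamma+1\ge T/2$ windows. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

**Designs.** Each subject has a counterfactual array $\{X_t(\overline a_{t-1}),Y_t(\overline a_t)\}$. The arrays are independent with common law $P$, and we observe their entries at the realized treatments. A *design* assigns each treatment using the data recorded so far, on any of the subjects, together with external randomness independent of the arrays. Sequential randomization therefore holds. An estimator may use all the data and the external randomness. We write $\pi_t(a;H_t)=\mathbb P(A_t=a\mid H_t)$.

### 2.2 Background and Relevant Literature

LLP build on history-restricted marginal structural models (Neugebauer et al., 2007) and on excursion effects (Boruvka et al., 2018). These estimands average over earlier treatments, and so depend on the protocol (Guo, Richardson and Robins, 2021). Bojinov and Shephard (2019) study related estimands defined along the realized treatment path. Cheng, Bell and Qian (2026) derive an efficiency bound for single-decision excursion effects under working assumptions.

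The switchback literature optimizes the design over time. Bojinov, Simchi-Levi and Zhao (2023) and Hu (2026) do so for the Horvitz–Thompson estimator of the always-versus-never contrast, under finite carryover. Guo and Liang (2026) optimize Markov designs under a linear impulse-response model.

The closest lower bounds concern interference between units. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound the risk over all designs and estimators. The latter include contrasts between nearby doses in random bipartite experiments. In those frameworks, the assignment is drawn before outcomes are seen, and the estimand is a fixed functional of the potential outcomes. Here the design may react to outcomes, and it also generates the histories over which the estimand averages. To our knowledge, the minimax rate for the dose–response excursion curve has not been determined.

Our design combines established ideas. Drawing a treatment probability at random is the principle of randomized saturation (Baird et al., 2018). The arcsine mixture comes from universal coding (Krichevsky and Trofimov, 1981). Restarts are used in coding and online prediction by Willems (1996) and Herbster and Warmuth (1998), and Merhav (1993) shows that a code must pay for the location of a change point. Our lower bound finds a comparable cost in a causal problem, by a different argument.

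## 3 Estimands and Proposed Design

### 3.1 Dose–Response Curves

Let $\omega\in\{0,1\}^\Gamma$ be a sequence of opportunities, indexed by the timepoints of window $t$. Its *dose* is $|\omega|=\sum_u\omega_u$. Let $Y_t(\omega)$ be the outcome if the first $t-\Gamma$ treatments are left as observed and $A_u=\omega_uI_u$ inside the window. Availability may respond to this intervention. Define
$$
m_t(r)=\binom\Gamma r^{-1}\sum_{|\omega|=r}\mathbb E[Y_t(\omega)\mid H_{t-\Gamma+1}],\qquad
\widetilde\mu(r)=\frac1{nN}\sum_{i=1}^n\sum_{t=\Gamma}^Tm_{i,t}(r),\qquad
\mu(r)=\mathbb E\,\widetilde\mu(r).
$$
The *population curve* $\mu$ is the time average of the curve in LLP's Figure 1C, stated for opportunities. It is also their projection parameter for a working model with one mean per dose and constant weights. The *sample curve* $\widetilde\mu$ conditions on the histories of the subjects studied. It is a meaningful target even when $n=1$.

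Suppose window $t$ has $k_t$ available and $s_t$ treated timepoints. LLP's IPW estimator for this working model is
$$
\widehat\mu(r)=\frac{\sum_{i,t}W_{i,t}(r)Y_{i,t}}{\sum_{i,t}W_{i,t}(r)},\qquad
W_t(r)=\frac{\binom{\Gamma-k_t}{r-s_t}\big/\binom\Gamma r}{\prod_{u=t-\Gamma+1}^t\pi_u(A_u;H_u)}.\tag{1}
$$
We set $\widehat\mu(r)=1/2$ when all the weights vanish.

### 3.2 The Restart Design

Suppose the doses of interest are $a,a+1,\dots,b$, where $0\le a<b\le\Gamma$. Put $\varphi_r=\arcsin\sqrt{r/\Gamma}$. The *restart design* runs independently for each subject.

1. Draw an angle $\Phi_0$ uniformly from $[\varphi_a,\varphi_b]$.
2. At each $t$, with probability $1/\Gamma$, *restart* by drawing $\Phi_t$ afresh from that distribution. Otherwise set $\Phi_t=\Phi_{t-1}$.
3. Draw an opportunity $J_t\sim\mathrm{Bernoulli}(\sin^2\Phi_t)$ and set $A_t=J_tI_t$.

The angles and restart times are not part of $H_t$, so the propensity scores average over them. Specifically, $\pi_t(1;H_t)=I_t\int\sin^2(\varphi)f_t(\varphi)\,d\varphi$, where $f_1$ is the uniform density. To obtain $f_{t+1}$, first multiply $f_t$ by $(\sin^2\varphi)^{A_t}(\cos^2\varphi)^{I_t-A_t}$ and normalize. Then mix the result with the uniform density, giving the latter weight $1/\Gamma$.

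At available timepoints these scores are bounded away from zero and one by a constant depending on $(\Gamma,a,b)$. The design thus satisfies LLP's causal assumptions. It also keeps the weights small.

**Proposition 3.1.** *Under the restart design with $a=0$ and $b=\Gamma$, almost surely $W_t(r)\le\frac{e\pi}{2}\Gamma(\Gamma+1)$ for all $t$ and $r$, whatever the availability process.*

At $\Gamma=20$ this bound is below $1{,}800$. In an open-loop experiment with a fair coin, the largest weight is $2^{20}=1{,}048{,}576$.

## 4 Estimation and Lower Bounds

For an integer $1\le K\le\Gamma$, let $\mathcal P_K$ be the set of laws satisfying the following two assumptions.

**Assumption 4.1.** Bounded outcomes: all counterfactual outcomes lie in $[0,1]$.

**Assumption 4.2.** Availability: along every treatment history, each window contains at most $K$ available timepoints.

Assumption 4.2 is vacuous when $K=\Gamma$. We assume neither stationarity, mixing, nor a limit on carryover. Define the minimax risk
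$$
\mathcal R=\inf_{\text{design},\ \check\mu}\ \sup_{P\in\mathcal P_K}\ \max_{a\le r\le b}\ \mathbb E\{\check\mu(r)-\mu(r)\}^2,
$$
where $\check\mu$ ranges over all estimators. Define $\widetilde{\mathcal R}$ in the same way with target $\widetilde\mu$. As in LLP, each design is evaluated against the curve that it induces. Let
$$
\ell=\frac{(b-a)\sqrt K}{\sqrt{b(\Gamma-a)}},\qquad
\lambda=\sqrt{\frac{\Gamma}{\Gamma-K}}\in(1,\infty],\qquad
\kappa=1+\ell\min(\ell,\lambda).
$$

**Theorem 4.3.** *For all $n\ge1$, $\Gamma\ge2$, $T\ge2\Gamma$, $1\le K\le\Gamma$ and $0\le a<b\le\Gamma$,*
$$
\widetilde{\mathcal R}\asymp\min\Big\{1,\frac{\Gamma\kappa}{nT}\Big\},\qquad
\mathcal R\asymp\min\Big\{1,\frac1n+\frac{\Gamma\kappa}{nT}\Big\}.
$$
*The restart design and estimator (1) attain both rates without knowledge of $K$. The lower bounds hold already for binary outcomes and a known, deterministic availability schedule.*

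Roughly, $\ell$ counts the treatment rates between $a/\Gamma$ and $b/\Gamma$ that $K$ coin tosses can distinguish. The quantity $\lambda$ measures the extra resolution that comes from fixing the number of opportunities exactly. Some special cases follow.

| Doses | Availability bound | Order of $\Gamma\kappa$ |
|---|---|---|
| All | $K=\Gamma$ | $\Gamma^2$ |
| All | $K=\lceil\Gamma/2\rceil$ | $\Gamma^{3/2}$ |
| All | Any $K$ | $\Gamma\sqrt{K\Gamma/(\Gamma-K+1)}$ |
| $0,\dots,b$ | $K=\Gamma$ | $\Gamma b$ |
| An interval centered at $\Gamma/2$ | $K=\Gamma$ | $\Gamma+(b-a)^2$ |

The second row has the availability bound of the study that LLP reanalyze (Markowitz et al., 2023), in which a pose cannot occur at consecutive timepoints. Limited availability thus lowers the minimax rate for opportunity effects.

The next result shows that changing the estimator alone is not enough.

**Proposition 4.4.** *Let $a=0$ and $b=\Gamma$. For either target, the risk of every estimator, maximized over $\mathcal P_K$ and over doses, is*

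*(i) $\gtrsim\min\{1,2^K/(nT)\}$ if $\pi_t(1;H_t)=p_tI_t$ for prespecified numbers $p_1,\dots,p_T$;*

*(ii) $\gtrsim\min\{1,(1-\eta)^{-K}/(nT)\}$ if $\pi_t(0;H_t)\ge\eta$ for all $t$ and $H_t$, where $0<\eta<1$.*

For example, take $K=\Gamma$. The worst-case risk for the full sample curve can tend to zero if and only if $\Gamma^2=o(nT)$. With prespecified probabilities, it requires $2^\Gamma=o(nT)$. Part (ii) shows that a design with polynomial cost must let the constant in LLP's positivity assumption shrink as $K$ grows.

We now isolate the role of treatments before the window. Let $\mathcal P^\circ\subset\mathcal P_\Gamma$ contain the laws for which $I_t\equiv1$ and $Y_t(\overline a_t)$ depends only on the treatments in window $t$. On this class, $\mu$ does not depend on the design.

**Theorem 4.5.** *For all $n\ge1$, $\Gamma\ge2$, $T\ge2\Gamma$ and $0\le a<b\le\Gamma$, the minimax risk for $\mu$ over $\mathcal P^\circ$ is of order*
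$$
\min\Big\{1,\frac1n+\frac{\Gamma\ell}{nT}\Big\},
$$
*where $\ell$ is computed with $K=\Gamma$.*

In an open-loop experiment, unrestricted history therefore replaces $\ell$ by $\ell^2$. For the full curve, it replaces $\Gamma^{3/2}$ by $\Gamma^2$.

The intuition for the full curve is as follows. During a run at one treatment rate, the count in a sliding window visits about $\sqrt\Gamma$ doses. Under $\mathcal P^\circ$, the run is informative about all of them. An excursion effect, however, also describes what a dose does after a past that looks different from it. Only windows beginning near a change of rate reveal this, and they cover a bounded number of doses per run. Appendix B turns this intuition into a statement about every binary treatment sequence, which is why the bound covers adaptive designs.

## 5 Proposals for Optogenetics Experiments

When the goal is a dose–response curve over a long window, we suggest the restart design. It does not use outcomes or data from other animals, so it avoids the interference that LLP caution against. The analysis should use the propensity scores of Section 3.2, not the latent probabilities $\sin^2\Phi_t$.

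The range of doses should be chosen before the experiment. With unrestricted availability, confining attention to doses $0,\dots,b$ reduces the factor $\Gamma^2$ to $\Gamma b$. For the population curve, a session length of order $\Gamma\kappa$ is enough to reach the rate $1/n$. Beyond that point, only additional animals improve the worst-case rate.

These results do not argue against a fair coin for the short windows that LLP use. The bound in Proposition 3.1 first falls below $2^\Gamma$ at $\Gamma=9$.

## 6 Discussion

We have determined, up to constants, how far dose–response excursion estimation can be improved for bounded outcomes. LLP's estimator is rate-optimal once it is paired with a suitable design, and adapting to outcomes gives no further gain in rate.

Changing the design changes the histories over which the curve averages, so our upper bound concerns the curve under the restart protocol. The lower bound does not rely on this dependence. It also holds when earlier treatments come from a fixed reference protocol, and it needs carryover of only $3\Gamma$ timepoints (Remark B.3).

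We have not optimized the constants, and the one in the main lower bound is very small. Our risk is the largest pointwise mean squared error. Sharp constants, simultaneous confidence bands and effect modifiers remain to be studied.

## Appendix A: Proofs of Upper Bounds

Throughout the Appendices, let
$$
d=\frac{b-a}{\Gamma},\qquad \sigma^2=\frac{b(\Gamma-a)}{\Gamma^2},\qquad \delta=\frac d\sigma,
$$
so that $\ell=\delta\sqrt K$. We have $d\le\sigma^2\le1$, and hence $\delta\le1$. For a dose $r\in[a,b]$ write $p=r/\Gamma$, and note that $p(1-p)\le\sigma^2$. We group the windows into *blocks*
$$
\mathcal B_h=\{t\le T:h\Gamma\le t<(h+1)\Gamma\},\qquad 1\le h\le\lfloor T/\Gamma\rfloor.
$$

### A.1 Auxiliary Weights

Fix $r$, and consider one subject under the restart design. Let $\mathcal F_t$ be generated by the observed data through $Y_t$. For a bounded function $f$ of these data, let $Q_tf$ be its mean when the opportunities in window $t$ are replaced by an independent, uniformly random sequence of dose $r$. The IPW identity gives
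$$
\mathbb E[W_tf]=Q_tf,\qquad \mathbb E[W_tY_t\mid H_{t-\Gamma+1}]=m_t(r).
$$

Call $U_t\ge0$ an *auxiliary weight* if $\mathbb E[U_tf]=Q_tf$ for all such $f$. It may depend on the latent angles, restarts and opportunities. Any auxiliary weight satisfies $W_t=\mathbb E[U_t\mid\mathcal F_t]$. The next lemma is the $L_2$ case of the dual Doob inequality (Burkholder, Davis and Gundy, 1972).

**Lemma A.1.** *For auxiliary weights and any block $\mathcal B$, $\ \mathbb E(\sum_{t\in\mathcal B}W_t)^2\le4\,\mathbb E(\sum_{t\in\mathcal B}U_t)^2$.*

*Proof.* Let $G_t=\sum_{u\in\mathcal B,\,u\le t}W_u$, and let $G$ be the full sum, which is bounded. Since $G_t$ is $\mathcal F_t$-measurable,
$$
\mathbb EG^2\le2\sum_t\mathbb E[W_tG_t]=2\sum_t\mathbb E[U_tG_t]\le2\,\mathbb E\Big[G\sum_tU_t\Big].
$$
Apply the Cauchy–Schwarz inequality. ∎

Let $\gamma=\Gamma^{-1}(1-1/\Gamma)^{\Gamma-1}\ge1/(e\Gamma)$. This is the probability that a window has exactly one restart, at a specified position.

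*Proof of Proposition 3.1.* Condition on the event that the only restart in window $t$ is at its first timepoint. The opportunities in the window are then exchangeable and independent of the past. Their total is beta-binomial with parameters $(1/2,1/2)$, so it equals $r$ with probability
$$
\nu_r=4^{-\Gamma}\binom{2r}r\binom{2\Gamma-2r}{\Gamma-r}\ge\frac{2}{\pi(\Gamma+1)}.
$$
Here we used Wallis's inequality $4^{-r}\binom{2r}r\ge\{\pi(r+1/2)\}^{-1/2}$. The indicator that the event occurs and the total is $r$, divided by $\gamma\nu_r$, is an auxiliary weight. Hence $W_t\le1/(\gamma\nu_r)$. ∎

### A.2 The Total Weight of a Block

Write $\operatorname{bin}(k,\theta;j)$ for the binomial mass function, and $\beta(k,\theta)$ for its maximum over $j$. We use the standard bound
$$
\beta(k,\theta)\asymp\{1+k\theta(1-\theta)\}^{-1/2}.\tag{2}
$$
The lower bound follows from Chebyshev's inequality. The upper bound follows from Fourier inversion and $|1-\theta+\theta e^{ix}|\le\exp\{-2\theta(1-\theta)\sin^2(x/2)\}$.

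Let $\Delta=\varphi_b-\varphi_a$. Since $\sin\Delta=d/\{\sigma+\sqrt{a(\Gamma-b)}/\Gamma\}\le\delta$, we have $\Delta\le\pi\delta/2$. Put $w=\min\{\Delta,1/(9\sqrt K)\}$. Choose a subinterval of $[\varphi_a,\varphi_b]$ of length $w$ containing $\varphi_r$, and let $B$ be its middle half. A fresh angle falls in $B$ with probability $\rho=w/(2\Delta)$, so
$$
1/\rho\lesssim1+\ell.\tag{3}
$$

For $\varphi\in B$, write $\theta=\sin^2\varphi$ and $v=\theta(1-\theta)=\sin^2(2\varphi)/4$. The angle $\varphi$ is at least $w/4$ from both $0$ and $\pi/2$, so $\sin2\varphi\ge w/\pi$. Also,
$$
|p-\theta|=|\sin(\varphi_r-\varphi)\sin(\varphi_r+\varphi)|\le w(\sin2\varphi+w).
$$
Therefore
$$
(p-\theta)^2/v\le4(1+\pi)^2w^2\le1/K.\tag{4}
$$

Suppose $K>\Gamma/2$. The Kullback–Leibler divergence from $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(\theta)$ is at most the left side of (4), and so at most $2/\Gamma$. Since $r$ is a mode of $\mathrm{Binomial}(\Gamma,p)$, it follows that $\operatorname{bin}(\Gamma,\theta;r)\ge e^{-2}\beta(\Gamma,p)$. Moreover, $\Gamma p(1-p)\le\Gamma v+\sqrt{2\Gamma v}$ by (4). Thus
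$$
\operatorname{bin}(\Gamma,\theta;r)\gtrsim(1+\Gamma v)^{-1/2}\qquad(\varphi\in B,\ K>\Gamma/2).\tag{5}
$$

**Lemma A.2.** *Under the restart design and Assumption 4.2, every block satisfies $\mathbb E(\sum_{t\in\mathcal B}W_t)^2\lesssim\Gamma^2\kappa$.*

*Proof.* Since $(1+\ell)\min(\lambda,1+\ell)\le4\kappa$, it suffices to prove the two bounds $\Gamma^2(1+\ell)\lambda$ and $\Gamma^2(1+\ell)^2$.

*Step 1: windows that begin at a restart.* Let $E_t$ be the event that the only restart in window $t$ is at its first timepoint, with new angle in $B$. With $\theta=\sin^2\Phi_t$, set
$$
U_t=\frac{\mathbf 1(E_t)}{\gamma\rho}\Lambda_t,\qquad
\Lambda_t=\frac{\binom{\Gamma-k_t}{r-s_t}\big/\binom\Gamma r}{\theta^{s_t}(1-\theta)^{k_t-s_t}}
=\frac{\operatorname{bin}(\Gamma-k_t,\theta;r-s_t)}{\operatorname{bin}(\Gamma,\theta;r)}.
$$
Given $E_t$ and $\theta$, the variable $\Lambda_t$ is the IPW weight for a window randomized with constant probability $\theta$. Hence $U_t$ is an auxiliary weight. At most one of the events $E_t$ occurs in a block, so (3) gives
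$$
\mathbb E\Big(\sum_{t\in\mathcal B}U_t\Big)^2\lesssim\Gamma^2(1+\ell)\sup_{t,\ \varphi\in B}\mathbb E[\Lambda_t^2\mid E_t,\Phi_t=\varphi].\tag{6}
$$

Suppose $K\le\Gamma/2$. With the convention $0^0=1$, write
$$
\Lambda_t=\frac{\operatorname{bin}(\Gamma-k_t,p;r-s_t)}{\operatorname{bin}(\Gamma,p;r)}\cdot\Big(\frac p\theta\Big)^{s_t}\Big(\frac{1-p}{1-\theta}\Big)^{k_t-s_t}.
$$
The first ratio is $\lesssim1$ by (2). The square of the remaining product, divided by $\{1+(p-\theta)^2/v\}^{k_t}$, has mean one by successive conditioning. Since $k_t\le K$, (4) bounds the second moment of that product by $e$. Then (6) and Lemma A.1 prove the lemma in this case.

Assume from now on that $K>\Gamma/2$. By (2) and (5),
$$
\Lambda_t\lesssim\Big\{\frac{1+\Gamma v}{1+(\Gamma-K)v}\Big\}^{1/2}\le\min\{\lambda,\sqrt{1+\Gamma v}\}.
$$
As $\Lambda_t$ has conditional mean one, the same bound holds for its conditional second moment. This proves the bound $\Gamma^2(1+\ell)\lambda$.

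Let $s^*$ be the maximum of $\sin2\varphi$ on $[\varphi_a,\varphi_b]$. If $s^*\le4\Delta$, then $\Gamma v\le8K\Delta^2\lesssim\ell^2$, and the second bound follows too.

*Step 2: windows that begin shortly before a restart.* It remains to prove the second bound when $s^*>4\Delta$. In this case $\sin2\varphi\ge s^*/2$ on the whole range. Any two probabilities $\theta,\theta'$ used by the design differ by at most $\Delta s^*$, so
$$
\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le16\Delta^2.\tag{7}
$$
Set $L=\lceil\min\{\Gamma/2,1/(16\Delta^2)\}\rceil$. Then $\sqrt{\Gamma/L}\lesssim1+\ell$.

For $0\le u<L$, put $\tau=t-\Gamma+1+u$. Let $E_{t,u}$ be the event that $\tau$ is the only restart in window $t$ and $\Phi_\tau\in B$. With $\theta=\sin^2\Phi_\tau$ and $\theta'=\sin^2\Phi_{\tau-1}$, define
$$
U_{t,u}=\frac{\mathbf 1(E_{t,u})}{\gamma\rho}\cdot
\frac{\mathbf 1(\sum_{j=t-\Gamma+1}^tJ_j=r)}{\operatorname{bin}(\Gamma,\theta;r)}
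\prod_{j=\tau-u}^{\tau-1}\Big(\frac\theta{\theta'}\Big)^{J_j}\Big(\frac{1-\theta}{1-\theta'}\Big)^{1-J_j}.
$$
The product reweights the first $u$ opportunities to probability $\theta$, and the middle factor conditions the window total to equal $r$. So each $U_{t,u}$ is an auxiliary weight, and so is their average $U_t=L^{-1}\sum_uU_{t,u}$.

Group the terms of $\sum_{t\in\mathcal B}U_t$ by restart time, writing the sum as $\sum_\tau V_\tau$. The possible values of $\tau$ span less than $3\Gamma/2$. If $V_\tau>0$, the next restart is more than $\Gamma/2$ timepoints later. Hence at most three of the $V_\tau$ are nonzero, and $(\sum_\tau V_\tau)^2\le3\sum_\tau V_\tau^2$.

Consider two terms of $V_\tau$ with offsets $u\le u'$. Their product vanishes unless $\tau$ is the only restart in either window and $\Phi_\tau\in B$. This event has probability at most $\gamma\rho$. Condition on it, on the angles, and on the opportunities before $\tau$.

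For both totals to equal $r$, two independent sums must take prescribed values. One is the sum of the $\Gamma-u'$ shared opportunities from $\tau$ onward. The other is the sum of the next $u'-u$ opportunities. The conditional probability is therefore at most $\beta(\Gamma-u',\theta)\beta(u'-u,\theta)$. Averaged over the opportunities before $\tau$, the product of the two likelihood ratios is at most $(1+16\Delta^2)^u\le e$, by (7).

Using (2), (5) and $\Gamma-u'>\Gamma/2$, the expected product of the two weights is
$$
\lesssim\frac1{\gamma\rho}\sup_{0\le v\le1/4}\Big\{\frac{1+\Gamma v}{1+(u'-u)v}\Big\}^{1/2}
\lesssim\frac1{\gamma\rho}\Big(\frac{\Gamma}{1+u'-u}\Big)^{1/2}.
$$
Summing over $u,u'$ and dividing by $L^2$ gives $\mathbb EV_\tau^2\lesssim(\gamma\rho)^{-1}\sqrt{\Gamma/L}\lesssim\Gamma(1+\ell)^2$. There are at most $2\Gamma$ values of $\tau$, so Lemma A.1 completes the proof. ∎

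### A.3 Proof of the Upper Bounds in Theorem 4.3

Let $e_t=W_tY_t-m_t(r)$. This variable is $\mathcal F_t$-measurable and has mean zero given $H_{t-\Gamma+1}$. Sums of $e_t$ over nonadjacent blocks are therefore uncorrelated. Also, $|\sum_{t\in\mathcal B}e_t|\le\max(\sum_{t\in\mathcal B}W_t,\Gamma)$. By Lemma A.2 and independence across subjects,
$$
\mathbb E\Big(\frac1{nN}\sum_{i,t}e_{i,t}\Big)^2\lesssim\frac{1}{nN^2}\cdot\frac T\Gamma\cdot\Gamma^2\kappa\lesssim\frac{\Gamma\kappa}{nT}.
$$
Let $\overline W=(nN)^{-1}\sum_{i,t}W_{i,t}$. The same argument with $e_t=W_t-1$ gives the same bound for $\mathbb E(\overline W-1)^2$. Since $\widehat\mu(r)\in[0,1]$,
$$
|\widehat\mu(r)-\widetilde\mu(r)|\le|\overline W\widehat\mu(r)-\widetilde\mu(r)|+|\overline W-1|.
$$
The first term on the right is the absolute value of the average of $W_tY_t-m_t(r)$. The error is also at most one, so the bound on $\widetilde{\mathcal R}$ follows.

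Finally, $\widetilde\mu(r)$ is an average of $n$ independent variables in $[0,1]$ with mean $\mu(r)$. Its variance is at most $1/(4n)$, which gives the bound on $\mathcal R$. ∎

## Appendix B: Proofs of Lower Bounds

### B.1 Reduction to Labeling Windows

We use the deterministic schedule $X_t=I_t=\lfloor tK/\Gamma\rfloor-\lfloor(t-1)K/\Gamma\rfloor$. Every window then has exactly $K$ available timepoints. Write $x_1,x_2,\dots$ for the treatments at successive available timepoints. Window $t$ contains $x_{m+1},\dots,x_{m+K}$, where $m=\lfloor(t-\Gamma)K/\Gamma\rfloor$ is its *offset*.

Offsets within a block differ by less than $K$. In a full block, each of the $K$ offsets occurs for at least $\lfloor\Gamma/K\rfloor\ge\Gamma/(2K)$ windows.

A *labeling* is a collection of functions $c_t(\overline a_t)$, $t\ge\Gamma$, with values in a finite set. For a set $\mathcal S$ of labels and $0\le\varepsilon\le1/4$, define $P_{\mathcal S,\varepsilon}\in\mathcal P_K$ as follows. Each subject has independent coins $\xi_{h,c}\sim\mathrm{Bernoulli}\{1/2+\varepsilon\mathbf 1(c\in\mathcal S)\}$, and
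$$
Y_t(\overline a_t)=\xi_{h,c_t(\overline a_t)}\quad(t\in\mathcal B_h),\qquad Y_t=0\quad(t<\Gamma).
$$
The law $P_0$ with $\varepsilon=0$ does not depend on $\mathcal S$.

Let $Z_{\mathcal S}$ count the triples $(i,h,c)$ such that $c\in\mathcal S$ occurs as a label for subject $i$ in block $h$. Let $g_t(r)$ be the probability that $c_t\in\mathcal S$ under a uniformly random sequence of dose $r$, given the treatments before window $t$. The next lemma is an instance of Le Cam's two-point method (see Tsybakov, 2009).

**Lemma B.1.** *Fix a design and a labeling. Suppose $\mathbb E_0Z_{\mathcal S}\le\zeta$, and suppose that doses $r,r'$, possibly equal, satisfy*
$$
\frac1N\sum_{t=\Gamma}^T\{g_t(r)+g_t(r')\}\ge\alpha\quad\text{for every treatment sequence.}\tag{8}
$$
*Set $\varepsilon^2=\min\{1/16,1/(6\zeta)\}$. For either target, every estimator has mean squared error $\gtrsim\alpha^2\min(1,1/\zeta)$ at $r$ or $r'$, under $P_0$ or $P_{\mathcal S,\varepsilon}$.*

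*Proof.* For $t\in\mathcal B_h$, the history $H_{t-\Gamma+1}$ is recorded before any of that subject's coins for block $h$ is revealed. Thus $m_t(r)=1/2+\varepsilon g_t(r)$. For either target, the sum of its values at $r$ and $r'$ is exactly $1$ under $P_0$, and at least $1+\alpha\varepsilon$ under $P_{\mathcal S,\varepsilon}$.

Apply the chain rule for Kullback–Leibler divergence to the full record, including the external randomness. Treatment assignments contribute nothing, because the design is the same under both laws. An outcome contributes only when it reveals, for the first time, a coin with label in $\mathcal S$. The divergence from $P_0$ to $P_{\mathcal S,\varepsilon}$ is therefore
$$
-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0Z_{\mathcal S}\le3\varepsilon^2\zeta\le\tfrac12.
$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

Consider the test that compares the sum of the two estimates with $1+\alpha\varepsilon/2$. Under one of the two laws, it errs with probability at least $1/4$. When it errs, the estimated sum is off by at least $\alpha\varepsilon/2$. One of the two mean squared errors is then at least $\alpha^2\varepsilon^2/64$. ∎

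*Proof of Proposition 4.4.* For (i), in each window at least one of the two constant patterns of $K$ treatments has probability at most $2^{-K}$. Give that pattern label $1$ and all others label $0$. With $\mathcal S=\{1\}$, $r=0$ and $r'=\Gamma$, Lemma B.1 applies with $\alpha=1$ and $\zeta=nT2^{-K}$. For (ii), give label $1$ to the pattern of all ones, which has probability at most $(1-\eta)^K$. ∎

### B.2 A Labeling That No Design Can Cover

We seek labels that are likely under the interventions of interest, but of which only two can occur in any block.

Under dose $r$, the $K$ treatments in a window are sampled without replacement from $r$ ones and $\Gamma-r$ zeros. Their partial sums satisfy $\operatorname{Var}S_j=jp(1-p)(\Gamma-j)/(\Gamma-1)$. Also, $(S_j-jp)/(\Gamma-j)$ is a martingale for $j<\Gamma$ (Serfling, 1974). Kolmogorov's maximal inequality gives
$$
\mathbb P\Big(\max_{j\le k}|S_j-jp|>y\Big)\le\frac{4k\sigma^2}{y^2},\qquad k\le\min(K,\Gamma/2).\tag{9}
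$$

We also use the maximal ergodic inequality (Yosida and Kakutani, 1939). It states that a stationary nonnegative sequence $(V_k)$ satisfies $\mathbb P(\sup_jj^{-1}\sum_{k=1}^jV_k>x)\le\mathbb EV_1/x$ for every $x>0$.

**Lemma B.2.** *Suppose $\ell\ge10^4$. There are $M\gtrsim\kappa$ disjoint pairs of doses $\mathcal S_q=\{r_q^-,r_q^+\}\subset[a,b]$, and a labeling by these doses and a null label, such that for every treatment sequence:*

*(i) each block contains at most two distinct non-null labels;*

*(ii) for each $q$, inequality (8) holds with $\mathcal S=\mathcal S_q$, $(r,r')=(r_q^-,r_q^+)$ and $\alpha=1/24$.*

*Proof. Step 1: the doses.* Set
$$
L=\lceil1024/\delta^2\rceil,\qquad y=16\sigma\big(\sqrt L+\sqrt K/\lambda\big),\qquad D=\lfloor8y\Gamma/K\rfloor+1.
$$
Since $L\le1025K/\ell^2$, we have $14L\le K$ and $y\le544\sigma\sqrt K/\min(\ell,\lambda)$. Since $y\ge512\sigma^2/d\ge1$, we have $D\le9y\Gamma/K$. It follows that
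$$
\frac{b-a}D\ge\frac{\ell\min(\ell,\lambda)}{4896}\ge2.\tag{10}
$$
Let $M=\lfloor(b-a)/(4D)\rfloor+1$, so that $M\gtrsim\kappa$. For $0\le q<M$, put $r_q^-=a+qD$ and $r_q^+=b-qD$. These $2M$ doses are at least $D$ apart. With $\bar p=(a+b)/(2\Gamma)$, they satisfy
$$
r_q^-/\Gamma\le\bar p-d/4,\qquad r_q^+/\Gamma\ge\bar p+d/4.
$$

*Step 2: the labels.* Take $x_k=0$ for $k\le0$. Record whether the recent treatment rate is high or low by
$$
z_k^+=\mathbf 1(x_{k-L+1}+\dots+x_k>L\bar p),\qquad z_k^-=1-z_k^+.
$$
A window with offset $m$ receives the label $r=r_q^\pm$ if the following hold with the matching sign.

- **(L1)** For $1\le j\le\min(m,K)$, $\ \sum_{k=m-j+1}^mz_k^\pm\le3j/4$.
- **(L2)** For $L\le j\le K$, $\ \sum_{k=m+L}^{m+j}z_k^\pm\ge7(j-L+1)/8$.
- **(L3)** For $j\le7L$ and for $j=K$, the sum of the first $j$ and the sum of the last $j$ of $x_{m+1},\dots,x_{m+K}$ are both within $y$ of $jr/\Gamma$.

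The case $j=K$ of (L3) can hold for at most one of our doses, so the label is well defined. All other windows receive the null label.

Condition (L1) involves only treatments before the window, and (L2) and (L3) only treatments inside it. Together they say that a stretch resembling dose $r$ begins near the start of the window.

*Step 3: proof of (i).* Suppose two windows in a block have offsets $m$ and $m+j$, with $0\le j<K$, and labels $r,r'$ of the same sign. If $j\ge L$, then (L2) for the first window and (L1) for the second give
$$
\tfrac78(j-L+1)\le\sum_{k=m+1}^{m+j}z_k^\pm\le\tfrac34j.
$$
In every case, therefore, $j\le7L\le K/2$.

The two windows share $K-j$ treatments. By (L3), their sum is within $2y$ of both $(K-j)r/\Gamma$ and $(K-j)r'/\Gamma$. Thus $|r-r'|\le8y\Gamma/K<D$, and so $r=r'$. A block contains at most one label of each sign.

*Step 4: (L2) and (L3) are likely under their own dose.* Apply a uniformly random sequence of dose $r=r_q^\pm$. By Chebyshev's inequality,
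$$
\mathbb P(z^\pm_{m+L}=0)\le\frac{L\sigma^2}{(Ld/4)^2}\le\frac1{64}.
$$
Extend the $K$ treatments of the window periodically. By exchangeability the extension is stationary, and so are the indicators $1-z_k^\pm$ computed from it. These agree with the original indicators for $m+L\le k\le m+K$. The maximal ergodic inequality shows that (L2) fails with probability at most $8/64$.

For (L3), apply (9) to the sample and to its reversal, and Chebyshev's inequality to its total. The failure probability is at most
$$
\frac{56L\sigma^2}{y^2}+\frac{2K\sigma^2}{\lambda^2y^2}\le\frac{58}{256}.
$$
Hence $g_t(r_q^\pm)\ge1/2$ whenever the earlier treatments satisfy (L1) with the matching sign.

*Step 5: (L1) holds often in every sequence.* We use the covering argument of Riesz (1932). There are $F=\lfloor N/\Gamma\rfloor\ge N/(2\Gamma)$ full blocks, with offsets $0,\dots,FK-1$. Choose the sign for which $\sum_{k=1}^{FK-1}z_k^\pm\le FK/2$.

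Each offset that violates (L1) for this sign is the right endpoint of an interval on which $z^\pm$ averages more than $3/4$. Select such an interval for the largest violating offset, and repeat with the violating offsets to its left. The selected intervals are disjoint and cover all violating offsets. Their total length is at most $(4/3)(FK/2)=2FK/3$.

At least $FK/3$ offsets therefore satisfy (L1). They account for at least $F\Gamma/6\ge N/12$ windows. Together with Step 4, this proves (ii). ∎

### B.3 Proof of the Lower Bounds in Theorem 4.3

Fix a design, and suppose first that $\ell\ge10^4$. By Lemma B.2(i), $\sum_qZ_{\mathcal S_q}\le2nT/\Gamma$ always. All $M$ alternatives share the null law $P_0$. As in lower bounds for bandits (Auer et al., 2002), we choose the least explored one: some $q$ satisfies
$$
\mathbb E_0Z_{\mathcal S_q}\le\frac{2nT}{\Gamma M}.
$$
Lemmas B.1 and B.2(ii) give a risk $\gtrsim\min\{1,\Gamma\kappa/(nT)\}$ for both targets.

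If $\ell<10^4$, then $\kappa\lesssim1$. Give every window the same label, and apply Lemma B.1 with $\alpha=2$ and $\zeta=nT/\Gamma$ to reach the same conclusion.

For the population curve, consider also the laws under which all of a subject's outcomes equal a single Bernoulli variable. Estimating $\mu(r)$ then amounts to estimating a Bernoulli mean from $n$ observations, which has minimax risk of order $1/n$. The larger of the two lower bounds has the order claimed for $\mathcal R$. ∎

**Remark B.3.** The construction has three further consequences.

1. The labels depend only on $x_k$ with $m-2K<k\le m+K$. Carryover of $3\Gamma$ timepoints is therefore enough for the lower bounds.
2. Inequality (8) holds for every treatment sequence. The bound for $\mu$ is therefore unchanged if, in the definition of $\mu$, the treatments before the window come from a fixed reference protocol.
3. Suppose $a=0$ and $\ell\ge2\cdot10^4$. Then $M\ge2$ by (10), and we may discard $q=0$. Under $P_0$ and the remaining alternatives, both curves equal $1/2$ at dose zero. The bound $\min\{1,\Gamma\kappa/(nT)\}$ then also holds for contrasts against dose zero.

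## Appendix C: Proof of Theorem 4.5

*Upper bound.* Use the restart design, with $B$ and $\rho$ as in Appendix A.2 for $K=\Gamma$. Let $E_t$ now be the event that $\Phi_t\in B$ and that there is no restart at the last $\Gamma-1$ timepoints of window $t$. Set
$$
U_t=\frac{\mathbf 1(E_t)\,\mathbf 1(s_t=r)}{(1-1/\Gamma)^{\Gamma-1}\rho\,\operatorname{bin}(\Gamma,\sin^2\Phi_t;r)}.
$$
Weighting by $U_t$ makes the treatments in the window uniform over sequences of dose $r$, independently of the counterfactual array. It distorts the earlier treatments, but these have no effect under $\mathcal P^\circ$. So $(nN)^{-1}\sum_{i,t}U_{i,t}Y_{i,t}$ is unbiased for $\mu(r)$, with variance at most $\mathbb E(\sum_tU_t)^2/(nN^2)$.

For $0\le j<\Gamma$, the product $U_tU_{t+j}$ vanishes unless one angle in $B$ governs both windows. Condition on that angle and on the first $j$ treatments of window $t$. Both totals equal $r$ with probability at most $\beta(\Gamma-j,\theta)\beta(j,\theta)$. By (2) and (5),
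$$
\mathbb E[U_tU_{t+j}]\lesssim\frac1\rho\cdot\frac{\Gamma}{\sqrt{(j+1)(\Gamma-j)}}.
$$
The sum of these bounds over $0\le j<\Gamma$ is $\lesssim\Gamma/\rho$.

For $j\ge\Gamma$, the two windows are independent given the angles and restarts. Hence
$$
\mathbb E[U_tU_{t+j}]\le e^2\rho^{-2}\,\mathbb P(\Phi_t\in B,\Phi_{t+j}\in B)\le e^2\{1+(1-1/\Gamma)^j/\rho\}.
$$
Altogether, $\mathbb E(\sum_tU_t)^2\lesssim N^2+N\Gamma/\rho$. By (3) and $\Gamma\le T$, the variance is $\lesssim1/n+\Gamma\ell/(nT)$. Clipping the estimator to $[0,1]$ gives the upper bound.

*Lower bound.* The term $1/n$ follows as in Appendix B.3. For the other term, put $y=3\sigma\sqrt\Gamma\ge3$ and $D=\lfloor4y\rfloor+1\le5y$. Consider the doses $a,a+D,a+2D,\dots$ in $[a,b]$. Their number is $M\ge(b-a)/D\ge\ell/15$.

Label a window with such a dose $r$ if its total is $r$ and all its partial sums satisfy $|S_j-jr/\Gamma|\le y$. Otherwise give it the null label. The resulting laws belong to $\mathcal P^\circ$. Applying (9) from both ends of the window shows that, under dose $r$, the label is $r$ with probability at least $5/9$. Thus (8) holds with $\mathcal S=\{r\}$, $r'=r$ and $\alpha=1$.

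Suppose two windows $j\le\Gamma/2$ apart have labels $r$ and $r'$. The sum of their shared treatments is within $y$ of both $(\Gamma-j)r/\Gamma$ and $(\Gamma-j)r'/\Gamma$. So $|r-r'|\le4y<D$, and $r=r'$.

Among any three windows in a block, two are at most $\Gamma/2$ apart. A block therefore has at most two non-null labels, and some dose satisfies $\mathbb E_0Z_{\{r\}}\le2nT/(\Gamma M)$. Lemma B.1 gives a risk $\gtrsim\min\{1,\Gamma\ell/(nT)\}$. ∎
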